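# Error Decomposition without the Label Shift Term: Optimal Bounds under Approximate Generalized Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The error decomposition theorem of Tachet des Combes, Zhao, Wang and Gordon bounds the gap between source and target errors by two terms. One is the label shift multiplied by the worst class error BER, and the other is a conditional shift. We show that, after a correction computed from unlabeled target data, the factor BER can be replaced by $(\mathrm{BER}-\frac12)_+$ without increasing the second term. The label shift term therefore disappears whenever every source class has accuracy at least one half. This holds even if the confusion matrix is singular and the importance weights cannot be identified. We then determine exactly the best guarantee available to any method without target labels, for all values of the label shift, BER and conditional shift, and for every number of classes $k\ge4$. Finally, we find the minimax rate with finite samples. Given the sample size per class, it depends neither on $k$ nor on the conditioning of the confusion matrix.

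## 1 Introduction

In unsupervised domain adaptation, a classifier is trained with labels from a source domain and deployed on a target domain where only inputs are observed. Classical theory bounds the target error through a distance between the marginal distributions [3], but aligning these marginals is harmful when class proportions differ [21]. Tachet des Combes et al. [16] therefore introduced *generalized label shift* (GLS), which asks for invariance of the features given the label. Their main theorem splits the error gap into a label shift term and a conditional shift term. Later bounds reweight the source and replace the first term by the error in the weights [11]. Without target labels, that error can be large when the confusion matrix is ill-conditioned [5, 10].

This paper shows that neither cost is necessary for a classifier whose class errors are at most one half, and finds the exact cost in general. Our contributions are as follows. First, we prove an error decomposition that implies the one in [16] and whose label shift term vanishes for $\mathrm{BER}\le\frac12$. It gives a guarantee for importance-weighted alignment with arbitrary, possibly wrong, weights. Second, we give a closed formula for the minimax accuracy with which the target error can be determined without target labels. The formula shows that the threshold $\frac12$ and both of our coefficients are optimal. Third, we show that this accuracy is attained from finite samples up to dimension-free terms, and we prove a matching lower bound on the rate.

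## 2 Preliminaries

**Notation** There are $k\ge2$ classes. The source and target domains $\mathcal D_S,\mathcal D_T$ are laws of $(X,Y)$. A representation $Z=g(X)$ and a hypothesis $h$ give the prediction $\hat Y=h(Z)\in[k]$, with error probabilities $\varepsilon_S$ and $\varepsilon_T$. The label distributions are $p$ on the source, with all $p_j>0$, and $q$ on the target. The conditional confusion matrices are

$$A_{ji}=\mathcal D_S(\hat Y=i\mid Y=j),\qquad B_{ji}=\mathcal D_T(\hat Y=i\mid Y=j),$$

with rows $A_j,B_j$. If $q_j=0$ we set $B_j=A_j$. The source class errors are $e_j=1-A_{jj}$, and the laws of $\hat Y$ are $\mu_S=A^\top p$ and $\mu_T=B^\top q$. Total variation $d_{\rm TV}$ is half the $L_1$ distance, and $x_+=\max\{x,0\}$.

For weights $\mathbf w\ge0$ with $\sum_j\mathbf w_jp_j=1$, the reweighted source $\mathcal D_S^{\mathbf w}$ keeps the source class conditionals and has label distribution $p^{\mathbf w}_j=\mathbf w_jp_j$. Its error is $\varepsilon_S^{\mathbf w}$.

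**The Error Decomposition Theorem** GLS means that $Z\mid Y=j$ has the same law in both domains for every $j$, which implies $A=B$. Following [16], define

$$\mathrm{BER}=\max_je_j,\qquad \Delta_{\rm CE}=\max_{i\ne j}|A_{ji}-B_{ji}|.$$

Theorem 3.1 of [16] states that

$$|\varepsilon_T-\varepsilon_S|\le\|p-q\|_1\cdot\mathrm{BER}+2(k-1)\Delta_{\rm CE}.\tag{1}$$

**Reweighted Decompositions** Let $\delta^Z_j$ be the total variation distance between the two laws of $Z\mid Y=j$. For the 0-1 loss, Luo and Ren [11, Theorem 2] prove

$$|\varepsilon_T-\varepsilon_S^{\mathbf w}|\le2\,d_{\rm TV}(p^{\mathbf w},q)+2\min\Big\{\sum_jp_j^{\mathbf w}\delta^Z_j,\ \sum_jq_j\delta^Z_j\Big\}.\tag{2}$$

The first term vanishes for the true weights $q_j/p_j$, which are not observed.

## 3 Main Results

We first define a correction to the source error and prove the new decomposition. We then compute the exact minimax guarantee, show that the weights and other losses behave differently from the error, and treat finite samples. All proofs are in Appendix A.

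### 3.1 The Corrected Source Error

**Definition 3.1 (Admissible instance).** A classifier together with a pair of domains is *$(\tau,\beta,\delta)$-admissible*, for $\tau,\beta,\delta\in[0,1]$, if

$$d_{\rm TV}(p,q)\le\tau,\qquad \mathrm{BER}\le\beta,\qquad \sum_jq_j\,d_{\rm TV}(A_j,B_j)\le\delta.$$

Throughout, $r=\beta/\max\{\beta,1-\beta\}$. Thus $1+r=1/(1-\beta)$ for $\beta\le\frac12$, and $1+r=2$ otherwise.

The third quantity in this definition is at most $\sum_jq_j\delta_j^Z$, by data processing. It is also at most $(k-1)\Delta_{\rm CE}$. Indeed, the positive and negative parts of $A_j-B_j$ each sum to $d_{\rm TV}(A_j,B_j)$, and one of them omits the diagonal entry.

**Lemma 3.1.** *If $\mathrm{BER}\le\beta$, there is a vector $v\in[0,r]^k$, depending only on $A$, such that*

$$\max\{e_j,1-e_j\}\,v_j=\sum_{i\ne j}A_{ji}(1-v_i)\quad\text{for all }j.\tag{3}$$

*It satisfies $e_j-(Av)_j=(2e_j-1)_+\,v_j$.*

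If (3) has several solutions, we use the one constructed in Appendix A.1.

**Definition 3.2 (Corrected source error).** $\tilde\varepsilon=\varepsilon_S+\langle v,\mu_T-\mu_S\rangle$.

Computing $\tilde\varepsilon$ requires no target labels. For $\mathrm{BER}\le\frac12$, Lemma 3.1 says that $Av=e$ has a solution in $[0,1]^k$, however close to singular $A$ is, and then $\tilde\varepsilon=\langle v,\mu_T\rangle$. If $A$ is also invertible, this equals the source error reweighted with the weights of Lipton et al. [10]. In that case the estimate is a known one, and our contribution is its guarantee.

### 3.2 An Error Decomposition Theorem without the Label Shift Term

**Theorem 3.1 (Error decomposition).** *Every $(\tau,\beta,\delta)$-admissible instance satisfies*

$$|\varepsilon_T-\tilde\varepsilon|\le\tau(2\beta-1)_++(1+r)\delta.\tag{4}$$

*In particular, taking $\beta=\mathrm{BER}$, every classifier satisfies*

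$$|\varepsilon_T-\tilde\varepsilon|\le\|p-q\|_1\cdot\big(\mathrm{BER}-\tfrac12\big)_++(1+r)(k-1)\Delta_{\rm CE}.\tag{5}$$

*The uncorrected gap satisfies*

$$|\varepsilon_T-\varepsilon_S|\le\min\big\{\tau\beta+\delta,\ \ r\,d_{\rm TV}(\mu_S,\mu_T)+\tau(2\beta-1)_++(1+r)\delta\big\}.\tag{6}$$

**Remark** Since $1+r\le2$, the reduction of the first term from (1) to (5) costs nothing in the second. For example, let $k=2$, $\mathrm{BER}=0.4$, $\|p-q\|_1=0.6$ and $\Delta_{\rm CE}=0.01$. Then (1) locates the target error within $0.26$, and (5) locates it within $0.017$.

The first entry of (6) is elementary and is included for comparison. At the smallest admissible parameters it is at most half the right side of (1). Applied to $\mathcal D_S^{\mathbf w}$ it also implies (2), because the two averages in (2) differ by at most $d_{\rm TV}(p^{\mathbf w},q)$. The second entry of (6) has the following consequence.

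**Corollary 3.1 (Arbitrary weights).** *If $\beta\le\frac12$, then every admissible instance and every $\mathbf w$ satisfy*

$$|\varepsilon_T-\varepsilon_S^{\mathbf w}|\le\frac{\beta\,d_{\rm TV}\big(\mathcal D_S^{\mathbf w}(\hat Y),\mathcal D_T(\hat Y)\big)+\delta}{1-\beta}\le\frac{\beta\,d_{\rm TV}\big(\mathcal D_S^{\mathbf w}(Z),\mathcal D_T(Z)\big)+\delta}{1-\beta}.$$

The unobservable weight error in (2) is replaced here by an observable distance, between the two distributions that the IWDAN algorithm of [16] aligns. That paper notes that its estimated weights need not converge to the true ones. Corollary 3.1 does not require them to.

### 3.3 The Exact Minimax Guarantee

A *label-free rule* outputs a number from the classifier, the whole source distribution and the whole target input distribution. It may also use $(\tau,\beta,\delta)$. Let $R(\tau,\beta,\delta)$ be the infimum, over such rules, of the worst value of $|\text{output}-\varepsilon_T|$ over admissible $k$-class instances.

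**Theorem 3.2 (Optimality).** *Let $k\ge4$, $\tau,\beta\in(0,1]$ and $\delta\in[0,1]$. If $\beta\le\frac12$, then*

$$R=\min\Big\{\tau\beta+\delta,\ \ \frac{\delta}{1-\beta},\ \ \frac{\beta+\delta}2,\ \ \frac12\Big\}.$$

*If $\beta>\frac12$, then*

$$R=\min\Big\{\tau\beta+\delta,\ \ \tau(2\beta-1)+2\delta,\ \ \beta-\frac12+\delta+\frac{\delta}{2\beta},\ \ \frac{\beta+\delta}2,\ \ \frac12\Big\}.$$

*For $k\in\{2,3\}$ these formulas are upper bounds, with equality whenever the second entry attains the minimum. For every $k\ge2$ and $\mathrm{BER}\in(0,1)$, no label-free rule satisfies (5) with one nonzero coefficient lowered and the other coefficient unchanged.*

**Remark** Each entry is achieved by an explicit rule. The first is achieved by $\varepsilon_S$, the second by $\tilde\varepsilon$, and the last two by constants. For $\beta\le\frac12$, the corrected error has a better guarantee than $\varepsilon_S$ exactly when $\delta<\tau(1-\beta)$. With no conditional shift, the formula becomes

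$$R(\tau,\beta,0)=\min\{\tau,\tfrac12\}\,(2\beta-1)_+.$$

So $\frac12$ is the exact threshold on BER up to which GLS always determines the target error.

### 3.4 Importance Weights and Other Losses

Theorem 3.1 cannot be obtained by estimating the weights accurately and then applying (2).

**Proposition 3.1.** *Let $\beta\le\frac12$. Every label-free estimate $\hat q$ of $q$ satisfies, on some admissible instance,*

$$d_{\rm TV}(\hat q,q)\ge\min\Big\{\tau,\ \frac12,\ \frac{\delta}{1-2\beta}\Big\},$$

*where the last entry is omitted if $\beta=\frac12$.*

As $\beta\uparrow\frac12$, the amplification of $\delta$ in the weights is thus unbounded, while in the error it stays at most 2. The next result lists the losses that share the threshold behavior of the 0-1 loss.

**Proposition 3.2.** *Let $\ell:[k]^2\to\mathbb R$. A label-free rule can compute $\mathbb E_T\,\ell(Y,\hat Y)$ exactly on all $(1,\frac12,0)$-admissible instances if and only if there are $a,c\in\mathbb R^k$ with*

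$$\ell(j,i)=c_i+(a_i+a_j)\mathbf 1\{i\ne j\}.$$

### 3.5 Finite Samples

Fix the classifier. We observe $N$ inputs from each source class and $m$ unlabeled target inputs, all drawn independently, and $p$ is known. Let $R_{N,m}$ be the minimax expected absolute error for estimating $\varepsilon_T$ over admissible instances.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, with $k\ge4$,*

$$R\le R_{N,m}\le R+20\sqrt{\beta/N}+2\beta/\sqrt m,\tag{7}$$

*and, up to absolute constants,*

$$R_{N,m}\asymp R+\min\big\{\beta,\sqrt{\beta/N}\big\}+\beta\min\big\{\tau,1/\sqrt m\big\}.\tag{8}$$

*For every $k\ge2$, $\beta\le\frac12$ and $\eta\in(0,1)$, the output $\hat\varepsilon$ of Algorithm 1 satisfies, with probability at least $1-\eta$,*

$$|\hat\varepsilon-\varepsilon_T|\le\frac\delta{1-\beta}+8\sqrt{\frac{\log(8/\eta)}{2N}}+\sqrt{\frac{\log(8/\eta)}{2m}}.\tag{9}$$

**Remark** No factor of $k$ or $\log k$ appears. The theorem applies when $N\ll k$, where the rows of $A$ cannot in general be estimated in total variation. The reason is that the estimated vector $v$ depends on the sample of class $j$ only through its $j$-th coordinate (Lemma A.2).

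## 4 Practical Implementation

The estimator in (9) uses none of $\tau,\beta,\delta,p$.

> **Algorithm 1** Target error estimation
>
> 1. Compute the empirical confusion matrix $\hat A$ and class errors $\hat e_j$ on held-out source data.
> 2. Compute the empirical law $\hat\mu_T$ of the target predictions.
> 3. Set $\hat G_{jj}=0$ and $\hat G_{ji}=\hat A_{ji}/\max\{\hat e_j,1-\hat e_j\}$ for $i\ne j$.
> 4. Set $\hat v=\lim_{\theta\uparrow1}\theta(I+\theta\hat G)^{-1}\hat G\mathbf 1$.
> 5. Return $\hat\varepsilon=\langle\hat v,\hat\mu_T\rangle$.

Step 4 is a single linear solve when $I+\hat G$ is invertible.

The algorithm can also select a model. Suppose that each of $L$ fixed classifiers has $\mathrm{BER}\le\frac12$ and conditional shift at most $\delta$. By (9) and a union bound, with probability at least $1-\eta$ the one with the smallest $\hat\varepsilon$ has target error within

$$4\delta+O\Big(\sqrt{\log(8L/\eta)/\min\{N,m\}}\Big)$$

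of the best of them, under any label shift.

## 5 Related Work

The closest results are (1), its binary precursor in fair classification [20], and (2). Other decompositions use Jensen–Shannon divergences [15] or optimal transport [13], allow different label sets [14], or use several source domains [19]. Luo and Ren [11] treat all bounded losses. Proposition 3.2 shows that our improvement cannot hold in that generality.

Guarantees for estimating the weights under label shift are given in [2, 5, 8, 10] and depend on a conditioning parameter. For instance, Dussap et al. [5, Theorem 1] obtain an $\ell_2$ error of order $\sqrt{\log(k/\eta)/\Delta_{\min}}\,(N^{-1/2}+m^{-1/2})$, where $\Delta_{\min}$ is an eigenvalue of a centered Gram matrix of the classes. Their bound under misspecification has the same factor $\Delta_{\min}^{-1/2}$. Confusion matrices are also used to build confidence intervals under label shift [1], and Volpi et al. [18] predict accuracy under label shift by solving linear equations. To our knowledge, the uniform bound (4), the formula of Theorem 3.2 and the rate (8) are new.

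Several ideas that we use come from elsewhere. Solving a linear equation to obtain an unbiased surrogate is standard for label noise [12] and label shift [9]. Bennett et al. [4] study functionals that are well determined although the underlying parameter is not. Matching affine estimators with two indistinguishable instances is the method of optimal recovery [6]. Our finite-sample proofs use a leave-one-out argument, a common device in high-dimensional statistics [7], and Le Cam's method [17].

## 6 Conclusion and Future Work

Unlabeled target data reduce the factor BER in the error decomposition theorem to $(\mathrm{BER}-\frac12)_+$, and no label-free method reduces it further. The conditional shift still has to be bounded by assumption. This is unavoidable, since Theorem 3.2 gives $R\ge\delta/2$.

**Extensions** For two and three classes we have determined $R$ only in part of the parameter range. We have also not treated infinite hypothesis classes or evaluated Algorithm 1 experimentally.

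## Broader Impact

These bounds may help to monitor deployed classifiers when labels are unavailable. They are valid only if the assumed bound on the conditional shift holds, which unlabeled data cannot confirm.

## A Omitted Proofs

Write $d_j=d_{\rm TV}(A_j,B_j)$. We repeatedly use that, for probability vectors $\nu,\nu'$ and $f\in[0,c]^k$,

$$|\langle\nu-\nu',f\rangle|\le c\,d_{\rm TV}(\nu,\nu').\tag{10}$$

### A.1 Proof of Lemma 3.1

We give a slightly more general construction, which is needed later. For a stochastic matrix $A$ and $b\in[\frac12,1]$, let

$$M_j=\max\{b,e_j,1-e_j\},\qquad G_{jj}=0,\qquad G_{ji}=A_{ji}/M_j\quad(i\ne j).$$

The matrix $G$ is nonnegative, with row sums $e_j/M_j\le1$. For $\theta\in(0,1)$, the map $u\mapsto\theta G(\mathbf 1-u)$ therefore sends $[0,1]^k$ to itself and is a contraction in the sup norm. Its fixed point is

$$v^\theta=\theta(I+\theta G)^{-1}G\mathbf 1\in[0,1]^k.$$

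Each coordinate is a bounded rational function of $\theta\in(0,1)$, so $v(A,b)=\lim_{\theta\uparrow1}v^\theta$ exists. This vector $v$ lies in $[0,1]^k$ and satisfies $v=G(\mathbf 1-v)$. Hence

$$0\le v_j\le e_j/M_j\le\phi(e_j),\qquad\phi(x):=\frac{x}{\max\{x,1-x\}}.\tag{11}$$

The function $\phi$ is nondecreasing and 4-Lipschitz, with $\phi(x)\le2x$ and $\phi(\beta)=r$.

For a stochastic matrix $C$ and $u\in[0,1]^k$, define

$$e_j(C)=1-C_{jj},\qquad s_j(C,u)=\sum_{i\ne j}C_{ji}(1-u_i),$$

$$\rho_j(C,u)=e_j(C)-(Cu)_j=s_j(C,u)-(1-e_j(C))\,u_j.$$

The fixed point equation reads $s_j(A,v)=M_jv_j$. Therefore

$$\rho_j(A,v)=(M_j+e_j-1)v_j=\max\{b+e_j-1,\ 2e_j-1,\ 0\}\,v_j.\tag{12}$$

Taking $b=\frac12$ proves the lemma. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.1

For every $u\in[0,1]^k$, the definition of $\rho_j$ gives

$$\varepsilon_T-\langle u,\mu_T\rangle=\sum_jq_j\rho_j(B,u),\qquad\varepsilon_S-\langle u,\mu_S\rangle=\sum_jp_j\rho_j(A,u).\tag{13}$$

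**Lemma A.1.** *Let $C,C'$ be stochastic matrices and $u\in[0,1]^k$. Suppose that $|e_j(C')-e_j(C)|\le d$ and $|s_j(C',u)-s_j(C,u)|\le d$. Then:*

*(a) $|\rho_j(C',u)-\rho_j(C,u)|\le(1+u_j)d$.*

*(b) If $u=v(C,b)$, then $\rho_j(C',u)\ge-d/b$.*

By (10), the hypothesis always holds with $d=d_{\rm TV}(C_j,C'_j)$.

*Proof.* Part (a) follows from $\rho_j=s_j-(1-e_j)u_j$.

For (b), let $e_j$ and $M_j$ be those of $C$. Since $M_j\ge b$, it suffices to prove $\rho_j(C',u)\ge-d/M_j$. If $d\ge M_ju_j$, this follows from $\rho_j(C',u)\ge-u_j$. Otherwise consider the affine function

$$F(x)=\rho_j(C,u)-(1+u_j)x+x/M_j.$$

By (11) and (12), we have $F(0)\ge0$ and $F(M_ju_j)=u_j(e_j-M_ju_j)\ge0$. So $F(d)\ge0$, and (a) gives the claim. ∎

*Proof of Theorem 3.1.* Let $v=v(A,\frac12)$. By (13),

$$\varepsilon_T-\tilde\varepsilon=\sum_j(q_j-p_j)\rho_j(A,v)+\sum_jq_j\big(\rho_j(B,v)-\rho_j(A,v)\big).$$

By (12), $\rho_j(A,v)\in[0,(2\beta-1)_+]$. So (10) bounds the absolute value of the first sum by $\tau(2\beta-1)_+$. Lemma A.1(a) bounds that of the second by $\sum_jq_j(1+v_j)d_j\le(1+r)\delta$. This proves (4). Choosing the smallest admissible parameters gives (5).

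The second entry of (6) follows from (4) and $|\langle v,\mu_T-\mu_S\rangle|\le r\,d_{\rm TV}(\mu_S,\mu_T)$. The first follows from (10) and

$$\varepsilon_T-\varepsilon_S=\langle q-p,e\rangle+\sum_jq_j\big(e_j(B)-e_j\big).\qquad∎$$

*Proof of Corollary 3.1.* The preceding proof works with any probability vector in place of $p$. Apply the second entry of (6) with $p^{\mathbf w}$, noting that $(2\beta-1)_+=0$. The last inequality of the corollary is data processing. ∎

### A.3 Proof of Theorem 3.2

Define

$$R_1=\tau\beta+\delta,\qquad R_2=\tau(2\beta-1)_++(1+r)\delta,\qquad R_4=\frac{\beta+\delta}2.$$

Let $R_3=\beta-\frac12+\delta+\frac\delta{2\beta}$ if $\beta>\frac12$, and $R_3=\infty$ otherwise. The claimed value is $R^*=\min\{R_1,R_2,R_3,R_4,\frac12\}$.

**Upper bound.** Theorem 3.1 gives $R_1$ and $R_2$. Since $0\le\varepsilon_T\le\min\{\beta+\delta,1\}$, constant rules give $R_4$ and $\frac12$.

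For $\beta>\frac12$, take $v=v(A,\beta)$. By (12) and Lemma A.1,

$$-d_j/\beta\le\rho_j(B,v)\le2\beta-1+2d_j.$$

By (13), $\varepsilon_T-\langle v,\mu_T\rangle$ then lies in the interval

$$J=[-\delta/\beta,\ 2\beta-1+2\delta].$$

Adding the midpoint of $J$ to $\langle v,\mu_T\rangle$ gives a rule whose error is at most half the length of $J$, which is $R_3$.

**Lower bound.** We use a finite input space and $\hat Y=Z=X$. It suffices to construct one source and two admissible targets $T^+,T^-$ with the same law of $X$ and with errors differing by at least $2R^*$. Every rule then gives the same output on both.

We make three reductions.

- It is enough to use at most $k$ classes. To split a class $j$ into $L$ classes, draw an independent uniform $U\in[L]$ and replace the value $j$ by $(j,U)$ in both $X$ and $Y$. This preserves the errors, admissibility and the equality of the input laws.
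- We may assume $R^*=\min_{i\le4}R_i\le\frac12$. That minimum is continuous in $\delta$ and is at most $\frac12$ at $\delta=0$. If it exceeds $\frac12$, decrease $\delta$ until it equals $\frac12$. This leaves $R^*$ unchanged and shrinks the admissible set.
- We may assume $R^*>0$.

Suppose first that $\delta\ge\beta$. Then $R_1,R_2,R_3\ge\delta\ge R_4$, so $R^*=R_4$ and $\beta+\delta\le1$. Use two classes, each of mass $\frac12$ in all three domains. Let each be mistaken for the other with probability $\beta$ in the source, $\beta+\delta$ in $T^+$, and $0$ in $T^-$. Both targets are admissible, $X$ is uniform in both, and their errors differ by $2R^*$.

Now suppose that $\delta<\beta$, and put $t=\min\{\tau,\frac{\beta-\delta}{2\beta}\}\in(0,\frac12]$. Then

$$\delta\le\beta(1-2t).\tag{14}$$

Substituting $\frac{\beta-\delta}{2\beta}$ for $\tau$ turns $R_1$ into $R_4$. It turns $R_2$ into $R_3$ if $\beta>\frac12$, and leaves $R_2$ unchanged otherwise. Hence

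$$R^*=\min\big\{t\beta+\delta,\ \ t(2\beta-1)_++(1+r)\delta\big\}.\tag{15}$$

The second entry of (15) minus the first equals $r(\delta-t(1-\beta))$.

*The construction.* It has parameters $\pi\ge0$, $a\in[0,\beta]$ and $x^\pm\in[0,\delta]$. Put $y^\pm=\delta-x^\pm$. The class masses are:

| | class 1 | class 2 | class 3 | class 4 |
|---|---|---|---|---|
| source | $1-\pi-t$ | $t$ | $\pi/2$ | $\pi/2$ |
| $T^+$ | $1-\pi$ | $0$ | $\pi/2$ | $\pi/2$ |
| $T^-$ | $1-\pi-2t$ | $2t$ | $\pi/2$ | $\pi/2$ |

In the source, class 1 is predicted as 2 with probability $\beta$, and class 2 is predicted as 1 with probability $a$. Otherwise these classes are predicted correctly. Each target starts from the same conditionals. In $T^+$ we then move joint mass $x^+$ from $(Y,X)=(1,1)$ to $(1,2)$. In $T^-$ we move joint mass $x^-$ from $(1,2)$ to $(1,1)$.

Classes 3 and 4 are mistaken only for each other. This happens with probability $y^-/\pi$ in the source, $(y^++y^-)/\pi$ in $T^+$, and $0$ in $T^-$. These two classes are omitted if $\pi=0$.

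We require

$$x^++x^-=2t(1-\beta-a),\qquad x^-\le\beta(1-\pi-2t),\qquad y^-\le\beta\pi,\qquad y^++y^-\le\pi.\tag{16}$$

The second condition gives $1-\pi\ge2t$, and the first then gives $x^+\le(1-\beta)(1-\pi)$. So all three distributions are well defined, every source class has positive mass, and $\mathrm{BER}=\beta$. Each target has label shift $t\le\tau$ and conditional shift $x^\pm+y^\pm=\delta$.

The probabilities of $X=1$ in $T^+$ and $T^-$ are

$$(1-\beta)(1-\pi)-x^+\qquad\text{and}\qquad(1-\beta)(1-\pi-2t)+2ta+x^-.$$

They agree by (16). The values 3 and 4 have probability $\pi/2$ in both targets, so the two laws of $X$ coincide. The target errors differ by

$$2t(\beta-a)+x^++x^-+y^++y^-=2\big(t(\beta-a)+\delta\big).\tag{17}$$

It remains to choose the parameters.

*Case 1: $\delta\le t(1-\beta)$.* Here $R^*$ is the second entry of (15). If $\beta\le\frac12$, decrease $t$ to $\delta/(1-\beta)=R^*>0$, which preserves (14). For either range of $\beta$, set

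$$\pi=0,\qquad x^\pm=\delta,\qquad a=1-\beta-\delta/t.$$

Then $a=0$ if $\beta\le\frac12$, and $0\le a\le1-\beta<\beta$ otherwise. The conditions (16) hold by (14). Half of (17) equals $\delta/(1-\beta)$ if $\beta\le\frac12$, and $t(2\beta-1)+2\delta$ otherwise. In both cases it equals $R^*$.

*Case 2: $\delta>t(1-\beta)$.* Here $R^*=t\beta+\delta\le\frac12$. Set

$$a=0,\qquad x^+=\min\{\delta,2t(1-\beta)\},\qquad x^-=2t(1-\beta)-x^+,\qquad\pi=1-2t-x^-/\beta.$$

Then $0\le x^-\le t(1-\beta)<\delta$, and the first two conditions of (16) hold with equality. By (14), $\beta\pi\ge\delta-x^-=y^->0$, which is the third condition. If $x^+=\delta$, then $y^+=0$ and the fourth condition follows from the third. Otherwise $x^-=0$, and

$$y^++y^-=2\delta-2t(1-\beta)=2R^*-2t\le1-2t=\pi.$$

Half of (17) is again $R^*$. This proves the formula for $k\ge4$.

Only Case 2 uses more than two classes. If $R^*=R_2$, then $\delta$ is not decreased in the second reduction, and Case 2 cannot occur because it forces $R^*<R_2$. This proves the statement for $k\in\{2,3\}$.

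**The coefficients of (5).** For $\beta>\frac12$, Case 1 with $\delta=0$ and $\tau\le\frac12$ has $\Delta_{\rm CE}=0$ and forces the error $\|p-q\|_1(\beta-\frac12)$. So the first coefficient cannot be lowered.

For the second, take any $\beta\in(0,1)$ and $\delta=\tau(1-\beta)$ with $\tau$ small. Then Case 1 applies with $t=\tau$. Split class 2 into $k-1$ classes. Only row 1 of the confusion matrix differs between source and target, and for both targets

$$(k-1)\Delta_{\rm CE}\le\frac\delta{1-2\tau}.$$

Every rule errs by at least $\tau(2\beta-1)_++(1+r)\delta$ on one of the two. Letting $\tau\to0$ completes the proof. ∎

### A.4 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Let $t$ be the stated minimum. Take $\hat Y=X$ and two source classes of mass $\frac12$, each with error $\beta$. Give the two targets the label distributions $(\frac12\pm t,\frac12\mp t)$. With unchanged conditionals, the larger class would be predicted with probability $\frac12+t(1-2\beta)$.

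In each target, move joint mass $t(1-2\beta)\le\delta$ within the larger class from the correct prediction to the wrong one. This is possible because the correct prediction has mass $(\frac12+t)(1-\beta)$. Both targets are admissible and have uniform $X$, while their label distributions are at distance $2t$. Splitting a class extends the example to every $k$. ∎

*Proof of Proposition 3.2.* Suppose that $\ell$ has the stated form. Since $\delta=0$, we have $B=A$, and the target risk equals

$$\langle\mu_T,c+a\rangle+\sum_jq_j(2e_j-1)a_j.$$

Let $q$ and $q'$ give the same $\mu_T$, and put $x=q-q'$. By the triangle inequality,

$$0=\|A^\top x\|_1\ge\sum_j|x_j|(1-2e_j).$$

All terms on the right are nonnegative, so $x_j(2e_j-1)=0$ for every $j$. The two risks are therefore equal.

Conversely, suppose that the risk can be computed. Subtracting $c_i=\ell(i,i)$ from $\ell(j,i)$ changes the risk by an observable amount, so assume that $\ell$ vanishes on the diagonal. Take $\hat Y=X$ and a cycle of two or four distinct classes. Predict each class on the cycle as itself or as its successor, each with probability $\frac12$, and predict all other classes correctly.

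The uniform label distributions on the odd and on the even positions of the cycle give the same law of $X$, so they must give the same risk. Cycles of length two show that $\ell$ is symmetric. Cycles of length four then show that

$$\ell(i,l)+\ell(j,l')=\ell(i,l')+\ell(j,l)\quad\text{for distinct }i,j,l,l'.$$

For $k\ge3$ it follows that $a_i=\frac12\big(\ell(i,j)+\ell(i,l)-\ell(j,l)\big)$ does not depend on the choice of distinct $j,l\ne i$. These numbers satisfy $a_i+a_j=\ell(j,i)$ for $i\ne j$. For $k=2$, take $a_1=a_2=\ell(1,2)/2$. ∎

### A.5 Proof of Theorem 3.3

Fix $b\in[\frac12,1]$, let $\hat v=v(\hat A,b)$, and define

$$\xi_j=\max\big\{|\hat e_j-e_j|,\ |s_j(\hat A,\hat v)-s_j(A,\hat v)|\big\}.$$

For a fixed probability vector $\nu$, write $\xi_\nu=\sum_j\nu_j\xi_j$.

**Lemma A.2 (Leaving one class out).** *We have $\mathbb E\,\xi_\nu\le\sqrt{3\beta/N}$, and $\Pr(\xi_\nu>x)\le6\exp(-2Nx^2)$ for all $x>0$.*

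*Proof.* Fix $j$ and $\theta\in(0,1)$. Let $\hat G$ and $\hat v^\theta$ be built from $\hat A$ as in Appendix A.1. For $z\in[0,1]$, consider the system

$$u_j=z,\qquad u_i=\theta\big(\hat G(\mathbf 1-u)\big)_i\quad(i\ne j).$$

By the contraction argument of Appendix A.1, it has a unique solution $u^z$, and $u^z\in[0,1]^k$. The system does not involve row $j$ of $\hat A$. So $u^0$ and $u^1$ are functions of the samples of the other classes.

By uniqueness, $u^z=(1-z)u^0+zu^1$, and $\hat v^\theta=u^z$ for $z=\hat v_j^\theta$. Let $\xi_j^\theta$ be defined like $\xi_j$, with $\hat v^\theta$ in place of $\hat v$. Since $s_j$ is affine in $u$,

$$\xi_j^\theta\le\max\big\{|\hat e_j-e_j|,\ |s_j(\hat A,u^0)-s_j(A,u^0)|,\ |s_j(\hat A,u^1)-s_j(A,u^1)|\big\}.$$

Condition on the samples of the other classes. Each of the three terms is then the absolute deviation of an average of $N$ i.i.d. variables from its mean. These variables lie in $[0,1]$ and vanish when $\hat Y=j$, so their variance is at most $e_j\le\beta$. Bounding the maximum by a sum and using Hoeffding's lemma gives

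$$\mathbb E(\xi_j^\theta)^2\le\frac{3\beta}N,\qquad\mathbb E\exp(\lambda\xi_j^\theta)\le6\exp\Big(\frac{\lambda^2}{8N}\Big)\quad(\lambda>0).$$

By bounded convergence as $\theta\uparrow1$, both bounds hold for $\xi_j$. By convexity, they hold for $\xi_\nu$. The lemma follows from Jensen's inequality, and from Markov's inequality with $\lambda=4Nx$. ∎

**Upper bounds in (7) and (9).** We use $b=\frac12$, and also $b=\beta$ when $\beta>\frac12$. Put

$$\hat\rho_j=\rho_j(\hat A,\hat v),\qquad\bar\rho_j=\min\{\hat\rho_j,(2\beta-1)_+\}.$$

By (12) and $\hat e_j\le\beta+\xi_j$,

$$\bar\rho_j\in[0,(2\beta-1)_+],\qquad|\hat\rho_j-\bar\rho_j|\le2\xi_j.\tag{18}$$

Lemma A.1(a) gives $|\rho_j(A,\hat v)-\hat\rho_j|\le2\xi_j$. By (11), $\hat v_j\le r+4\xi_j$, so the same lemma and $d_j\le1$ give

$$|\rho_j(B,\hat v)-\rho_j(A,\hat v)|\le(1+r)d_j+4\xi_j.$$

Combining these bounds,

$$|\rho_j(B,\hat v)-\bar\rho_j|\le(1+r)d_j+8\xi_j.\tag{19}$$

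Let $\zeta=|\langle\hat v,\hat\mu_T-\mu_T\rangle|$. The target sample is independent of $\hat v$. Also $\hat v_i\le2\hat e_i$ and $\mathbb E\hat e_i^2\le\beta^2+\beta/N$. Therefore

$$\mathbb E\zeta\le\Big(\frac1m\sum_i\mu_{T,i}\,\mathbb E\hat v_i^2\Big)^{1/2}\le\frac{2\beta}{\sqrt m}+2\sqrt{\frac\beta N}.\tag{20}$$

We now give an estimator for each entry of the minimum.

- The constant rules for $R_4$ and $\frac12$ need no data.
- The estimator $\langle p,\hat e\rangle$ has expected error at most $R_1+\sqrt{\beta/N}$.
- For $R_2$, use $\langle\hat v,\hat\mu_T\rangle+\sum_jp_j\hat\rho_j$ with $b=\frac12$. By (13), (18), (19) and (10), its error is at most
$$|\langle q-p,\bar\rho\rangle|+(1+r)\delta+8\xi_q+2\xi_p+\zeta\le R_2+8\xi_q+2\xi_p+\zeta.$$
- For $R_3$, use $b=\beta$ and add the midpoint of $J$ to $\langle\hat v,\hat\mu_T\rangle$. By (19), $\rho_j(B,\hat v)\le2\beta-1+2d_j+8\xi_j$. Lemma A.1(b), with $C=\hat A$, $C'=B$ and $d=d_j+\xi_j$, gives $\rho_j(B,\hat v)\ge-d_j/\beta-2\xi_j$. By (13), the error is at most $R_3+8\xi_q+\zeta$.

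Lemma A.2, inequality (20) and $10\sqrt3+2<20$ give the upper bound in (7).

If $\beta\le\frac12$, then $\bar\rho=0$. So (13) and (19) show that the output of Algorithm 1 satisfies

$$|\hat\varepsilon-\varepsilon_T|\le\frac\delta{1-\beta}+8\xi_q+\zeta.$$

Hoeffding's inequality, conditionally on $\hat v$, gives $\Pr(\zeta>x)\le2\exp(-2mx^2)$. Together with Lemma A.2, this proves (9).

**Upper bound in (8).** The formula for $R$ shows that $\delta\le2R$. If $\beta\le1/N$, output $0$, which has error at most $\beta+2R$. If $\beta>1/N$ and $\tau\le1/\sqrt m$, output $\langle p,\hat e\rangle$, which has expected error at most $\tau\beta+2R+\sqrt{\beta/N}$. In the remaining case, use (7).

**Lower bounds.** The two targets of Appendix A.3 produce identically distributed samples, so $R_{N,m}\ge R$.

For the other two terms we use Le Cam's bound. If two instances have sample laws $P,P'$ and target errors differing by $\gamma$, every estimator has expected error at least $\gamma(1-d_{\rm TV}(P,P'))/2$ on one of them. By Pinsker's inequality, this is at least $\gamma/4$ when $\mathrm{KL}(P'\|P)\le\frac14$.

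In both pairs below, $\hat Y=X$ and $p_1=p_2=\frac14$. The other classes share the remaining mass equally and are predicted correctly. We bound KL divergences by $\chi^2$ divergences.

For the source term, let $x=\frac16\min\{\beta,\sqrt{\beta/N}\}$ and $\mathcal D_T=\mathcal D_S$. Classes 1 and 2 are mistaken for each other with probability $\beta/2$ in one instance and $\beta/2+x$ in the other. The target input laws agree, so

$$\mathrm{KL}\le2N\cdot\frac{x^2}{(\beta/2)(1-\beta/2)}\le\frac{8Nx^2}\beta<\frac14.$$

The target errors differ by $x/2$. Hence $R_{N,m}\ge x/8$.

For the target term, let $y=\frac16\min\{\tau,1/\sqrt m\}$. In every domain, class 1 is predicted as 2 with probability $\beta$, and there are no other errors. Take $q=p$ in one instance and $q=p+(y,-y,0,\dots,0)$ in the other. By data processing from labels to inputs,

$$\mathrm{KL}\le8my^2<\tfrac14.$$

The target errors differ by $\beta y$. Hence $R_{N,m}\ge\beta y/4$.

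All four instances are admissible. The largest of the three lower bounds is at least their average, which proves (8). ∎
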